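# Differentially private adjusted odds ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted odds ratios, the exponentiated coefficients of a logistic regression, are the usual way to report the effect of one variable while controlling for many others. When the number of covariates $d$ is fixed, they can be released under differential privacy at no asymptotic cost. When $d$ is proportional to the sample size $n$, it has been open whether an efficient algorithm can do this for even one coefficient. We show that it can. For Gaussian covariates with unknown covariance, our polynomial-time $(\varepsilon,\delta)$-private algorithm reproduces a standardized coefficient of the maximum likelihood estimator to within $n^{o(1)}\log(1/\delta)/(n\varepsilon)$, for every ratio $d/n$ below the threshold at which that estimator ceases to exist. The private estimate therefore has the non-private limiting distribution once $\varepsilon\ge n^{-1/2+c}$, and the exponent $1/2$ is optimal. The algorithm applies to general smooth convex losses. It rests on writing a coefficient exactly in terms of the value of a zero-sum game.

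## 1 Introduction

Differential privacy (DP) [8] limits what a published analysis can reveal about any one participant. In medicine, the social sciences and fairness auditing, the published quantity is often a single coefficient of a logistic regression. The remaining coefficients are there to adjust for confounding, and there may be very many of them.

One might hope that releasing one number is cheap, however large the model behind it. The difficulty is that this number is very sensitive. A single record with a large covariate vector acts as a hard constraint on the fit and can erase any effect. Recognizing such records appears to require private knowledge of the whole $d$-dimensional fit. Say that privacy is *free* if the private estimate differs from the maximum likelihood estimator (MLE) by much less than the MLE's sampling error. Smith [18] showed that privacy is free in low dimension. The recent algorithms designed for a single parameter [1, 2] need about $d/\varepsilon$ samples or time exponential in $1/\varepsilon$. This leaves open whether privacy is free, in polynomial time, wherever the MLE exists.

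In this work we show that it is (Section 4). For Gaussian covariates, Candès and Sur [3] found a sharp threshold $\kappa^*$ on $d/n$ for the existence of the MLE. For every ratio below $\kappa^*$, our algorithm matches the MLE to within $n^{-1+o(1)}/\varepsilon$, while the sampling error is of order $n^{-1/2}$. It needs no knowledge of the covariance or the signal strength. For fixed $\varepsilon$, as many as $n^{1-c}$ coefficients can be released for free. We also show that privacy cannot be free when $\varepsilon+\delta\le 1/(2\sqrt n)$ (Section 4.2).

The main new idea (Section 3) is a strongly convex–concave game whose payoff is a sum over the records and whose value is exactly affine in the coefficient. We let each player discard a few records, in a relaxed sense that keeps the game tractable. A changed record can then be discarded by both players, which gives privacy. On typical data, discarding gains little, which gives accuracy.

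The guarantee in Section 3 is deterministic and covers other generalized linear models. Our results are theoretical: we have not optimized the $n^{o(1)}$ factor, and we make no claim about small samples.

### 1.1 Related work

Private logistic regression is usually done by perturbing the objective, the gradients or the whole output vector; see Chaudhuri et al. [4]. Dwork et al. [10] derive the exact error of these methods when $d$ is proportional to $n$, where the perturbation affects the limit. Smith's theorem uses subsample-and-aggregate and allows $d$ to grow only as a small power of $n$. The non-private theory of the proportional regime is developed in [3, 19, 22]. Our leave-one-out estimates follow the approach of [11, 19].

A second line of work privatizes a statistic by examining subsets of the data. Fang et al. [12] introduced interleaved sequences for monotone statistics. Linder et al. [16] handle arbitrary statistics with only an additive loss of samples, in time $n^{\Theta(\log(1/\delta)/\varepsilon)}$. Our Claim 2.3 is a variant of the averaging mechanisms in [2, 16], combined with propose-test-release [7]. Convex relaxations serve as low-sensitivity scores in Hopkins et al. [15]. Our relaxation of sparsity is a scale-invariant form of the one in d'Aspremont et al. [5]. We analyze it by the folklore argument from pairwise inner products (see [6]).

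The two closest papers concern the release of one parameter. Asi et al. [1] posed the problem for generalized linear models and obtain noise at the scale of the local sensitivity for large $n$. They first certify a lower bound on the Hessian. For covariates of norm $\sqrt d$ this step loses order $d\log(1/\delta)/(n\varepsilon)$ [1, Section 3.1], so without regularization their guarantee needs $n\gtrsim d\log(1/\delta)/\varepsilon$. Brown et al. [2] compare optimal losses on subsamples. They save a factor $t$ in samples over subsample-and-aggregate at a cost of $e^{O(t)}$ in time, and show that this tradeoff is essentially optimal for black-box monotone statistics. Our algorithm uses the structure of the loss. It runs in time polynomial in $1/\varepsilon$ and loses nothing in the admissible ratio $d/n$, not even a constant factor.

## 2 Preliminaries

### 2.1 One coefficient of a generalized linear model

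A dataset $D$ consists of $n$ records $(x_i,y_i)\in\mathbb R^d\times\mathcal Y$, and $X$ is the matrix with rows $x_i$. For a loss $\ell$ we write $\ell_i=\ell(\cdot,y_i)$ and
$$L(\beta)=\sum_{i=1}^n\ell_i(x_i\cdot\beta),\qquad \widehat\beta=\arg\min L,\qquad \widehat\theta=\widehat\beta_1 .$$
Hats mark non-private estimates and tildes mark private ones.

**Definition 2.1 (Admissible loss).** Let $B\ge2$ and $M\ge B+1$. A loss is *$(B,M)$-admissible* if every $\ell(\cdot,y)$ is convex and three times continuously differentiable, and for $|t|\le B+2$,
$$\ell''(t,y)\ge 1/M,\qquad |\ell^{(j)}(t,y)|\le M\quad(j=0,1,2,3).$$

The logistic loss is $\ell(t,y)=\psi(yt)$, where $y=\pm1$ and $\psi(t)=\log(1+e^{-t})$. It is admissible with $M=4e^{B+2}$, and $e^{\widehat\theta}$ is the adjusted odds ratio. The probit loss and the Poisson loss with bounded counts are also admissible, for suitable $M$.

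### 2.2 Differential privacy

We write $D\sim D'$ if the two datasets have the same size and differ in at most one record.

**Definition 2.2 (Differential privacy [8]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$.

We use post-processing and composition as in [9]. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$, and
$$h=\left\lceil \frac6\varepsilon\log\frac{12}\delta\right\rceil .$$

**Claim 2.3 (Releasing an interleaved sequence).** *Let $\tau>0$, and let $f_k$, for integers $|k|\le4h$, be real functions of the dataset such that $f_{k+1}(D')\le f_k(D)+\tau$ whenever $D\sim D'$. There is an $(\varepsilon/3,\delta/3)$-DP algorithm Release$_\tau(f)$ that evaluates each $f_k$ once and has the following property. If $|f_k(D)-V|\le4h\tau$ for all $k$, it always returns a number within $10h\tau$ of $V$.*

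The algorithm and its analysis are in Appendix A.

### 2.3 Properties of the dataset

Privacy will hold for all datasets, and accuracy for the following ones. Let $R\ge1$ be a public bound, which affects only the running time, through $\log R$. Put
$$\Pi=X(X^\top X)^{-1}X^\top,\qquad s^2=[(X^\top X)^{-1}]_{11},\qquad H=\nabla^2L(\widehat\beta).$$
The number $s$ is the natural scale of the sampling error of $\widehat\theta$.

**Definition 2.4 (Regular dataset).** $D$ is *regular* if $X$ has full column rank, $\widehat\beta$ exists, and:

- (R1) $\Pi_{ii}\le1-2/M$ and $|\Pi_{ij}|\le1/(9hM)$ for all $i\ne j$;
- (R2) $|x_i\cdot\widehat\beta|\le B$ for all $i$;
- (R3) $|x_i^\top H^{-1}e_1|\le Ms/\sqrt n$ for all $i$;
- (R4) $\|\widehat\beta\|+\sqrt n/\sigma_{\min}(X)\le R$.

The leverages $\Pi_{ii}$ average to $d/n$, so it matters that (R1) allows them to be of constant order. Condition (R3) bounds the influence of the records that are present. Nothing is assumed about records that could replace them.

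## 3 A coefficient as the value of a game

In this section the loss is any $(B,M)$-admissible loss, and there is no sampling model.

### 3.1 The unrelaxed game

Let $Q=1/(2M^2)$. For $|p|\le B+1$ and $|q|\le Q$ define
$$\Psi_i(p,q)=\ell_i(p+q)-q\,\ell_i'(p+q).$$
With derivatives of $\ell_i$ taken at $p+q$,
$$\partial_p\Psi_i=\ell_i'-q\ell_i'',\quad \partial_q\Psi_i=-q\ell_i'',\quad \partial_p^2\Psi_i=\ell_i''-q\ell_i''',\quad \partial_q^2\Psi_i=-\ell_i''-q\ell_i'''.$$
Since $|q\ell_i'''|\le1/(2M)$, it follows that
$$|\Psi_i|,\ |\partial_p\Psi_i|,\ |\partial_q\Psi_i|\le2M,\qquad \partial_p^2\Psi_i,\ -\partial_q^2\Psi_i\in\Big[\frac1{2M},\,2M\Big].\tag{1}$$

Fix $\lambda\ge0$. In the game, a minimizer picks $b\in\mathbb R^d$, a maximizer picks $v\in\mathbb R^d$, and the payoff is
$$\lambda(b_1+v_1)+\sum_i\Psi_i(x_i\cdot b,\;x_i\cdot v).$$
In terms of $\beta=b+v$, this is the Lagrangian $L(\beta)+\lambda\beta_1-v\cdot\nabla L(\beta)$. The Lagrangian is only linear in its multiplier. The change of variables gives curvature to both players, and we will need it for both.

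**Claim 3.1.** *Let $D$ be regular and $0\le\lambda\le\lambda_0:=\sqrt n/(2M^3s)$. Set*
$$v^\circ=\lambda H^{-1}e_1,\qquad b^\circ=\widehat\beta-v^\circ,\qquad p^\circ=Xb^\circ,\qquad q^\circ=Xv^\circ.$$
*Then $|p_i^\circ|\le B+1$, $|q_i^\circ|\le Q$, $\|b^\circ\|,\|v^\circ\|\le R$, and*
$$\sum_i\partial_p\Psi_i(p_i^\circ,q_i^\circ)\,x_i=\sum_i\partial_q\Psi_i(p_i^\circ,q_i^\circ)\,x_i=-\lambda e_1.\tag{2}$$
*The payoff at $(b^\circ,v^\circ)$ is $V_\lambda:=L(\widehat\beta)+\lambda\widehat\theta$.*

*Proof.* The bounds on $q^\circ$ and $p^\circ$ follow from (R3) and (R2). The norm bounds follow from (R4), because $\|Xv^\circ\|\le\sqrt n$. The sums in (2) equal $\nabla L(\widehat\beta)-Hv^\circ$ and $-Hv^\circ$. The payoff equals $L(\widehat\beta)+\lambda\widehat\theta-v^\circ\cdot\nabla L(\widehat\beta)$. Finally, $\nabla L(\widehat\beta)=0$. ∎

Thus $\widehat\theta=(V_\lambda-V_0)/\lambda$ exactly, even for large $\lambda$. It remains to release the two values and to choose $\lambda$ privately.

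### 3.2 Letting the players discard records

A player discards records by replacing $Xb$ with $Xb-r$ for a sparse vector $r$. We relax this by replacing numbers with vectors.

Let $\mathcal H=\mathbb R^{1+d+n}$ and fix a unit vector $\mathbf 1\in\mathcal H$. For $u\in\mathcal H$ write $\bar u=\langle u,\mathbf 1\rangle$. One may think of $u$ as a random variable with mean $\bar u$ and second moment $\|u\|^2$. Matrices act on tuples of such vectors in the usual way, and the squared norm of a tuple is the sum of its squared norms.

**Definition 3.2 (Pseudo-sparsity).** A tuple $r\in\mathcal H^n$ is *$k$-pseudo-sparse* if for all $z\in[0,\infty)^n$,
$$\sum_{i,j}z_iz_j\,|\langle r_i,r_j\rangle|\le k\sum_iz_i^2\|r_i\|^2 .$$

**Claim 3.3.** *Let $r$ be $k$-pseudo-sparse.*

*(a) Changing one entry of $r$ arbitrarily gives a $(k+1)$-pseudo-sparse tuple.*

*(b) If (R1) holds and $k\le9h$, then for every $b\in\mathcal H^d$,*
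$$\|r\|\le\sqrt M\,\|Xb-r\|,\qquad \sum_i|\bar r_i|\le\sqrt{9hM}\,\|Xb-r\|.$$

**Definition 3.4 (Strategy).** A *strategy of budget $k$ and radius $w$* consists of:

- a tuple $b\in\mathcal H^d$ with $\|b\|\le R$;
- a $k$-pseudo-sparse tuple $r\in\mathcal H^n$;
- probability measures $\mu_1,\dots,\mu_n$ on the grid $\{jw/n:j=-n,\dots,n\}$ such that, with $p=Xb-r$,
$$\int t\,d\mu_i=\bar p_i,\qquad \int t^2\,d\mu_i\ge\|p_i\|^2 .$$

In the relaxed game the minimizer plays a strategy $(b,r,\mu)$ of radius $B+1$, and the maximizer plays a strategy $(v,r',\nu)$ of radius $Q$. The payoff is
$$W=\lambda(\bar b_1+\bar v_1)+\sum_i\iint\Psi_i(t,t')\,d\mu_i(t)\,d\nu_i(t').$$
For $|k|\le4h$, let $f_k^\lambda(D)=\min\max W$, where the minimizer has budget $5h+k$ and the maximizer has budget $5h-k$. To estimate the scale $s$ we also define
$$u_k(D)=\max\big\{\bar b_1:\ \|b\|\le R,\ \ r\text{ is }(5h+k)\text{-pseudo-sparse},\ \ \|Xb-r\|\le1\big\}.$$

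**Claim 3.5.**

*(a) For all $D\sim D'$, we have $f_{k+1}^\lambda(D')\le f_k^\lambda(D)+4M$ and $u_{k+1}(D')\ge u_k(D)$.*

*(b) If $D$ is regular and $0\le\lambda\le\lambda_0$, then $|f_k^\lambda(D)-V_\lambda|\le37hM^4$ and $s\le u_k(D)\le Ms$ for all $k$.*

*(c) On every dataset, $f_k^\lambda$ and $\log u_k$ can be computed deterministically to any additive error $\eta\in(0,1]$. The time is polynomial in $n,d,h$ and the logarithms of $M$, $R$, $2+\|X\|$, $2+\lambda$ and $1/\eta$.*

Time counts arithmetic operations, evaluations of $\ell$ and $\ell'$, and draws of noise. Claims 3.3 and 3.5 are proved in Appendix C. For (a), each player spends one unit of budget on the changed record, which is why the two budgets move in opposite directions. For (b), equation (2) shows that the only first-order gain from leaving the saddle point comes from $r$, and the curvature in (1) limits that gain.

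### 3.3 The private estimate

Define the algorithm *GameCoefficient*$_{\varepsilon,\delta}(D)$ as follows. It fails if any call to *Release* fails.

1. Let $\tau_1=(\log M)/(2h)$. Compute each $-\log u_k(D)$ to within $\tau_1/2$ and apply *Release*$_{\tau_1}$. Call the result $-\log\widetilde s$, and set $\lambda=\sqrt n/(2M^8\widetilde s)$.
2. Let $\tau_2=10M^4$. Compute each $f^0_k(D)$ and $f^\lambda_k(D)$ to within $1$. Apply *Release*$_{\tau_2}$ to the two sequences, obtaining $\widetilde V_0$ and $\widetilde V_\lambda$.
3. Return $\widetilde\theta=(\widetilde V_\lambda-\widetilde V_0)/\lambda$.

**Theorem 3.6 (Privacy and sample accuracy).** *GameCoefficient$_{\varepsilon,\delta}$ is $(\varepsilon,\delta)$-DP. It runs in time polynomial in $n$, $d$, $h$, $\log(MR)$ and $\log(2+\|X\|)$. On a regular dataset it never fails, and*
$$|\widetilde\theta-\widehat\theta|\le400\,M^{17}\,\frac{h}{\sqrt n}\;s .$$

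*Proof.* By Claim 3.5(a), and since $\tau_2\ge4M+2$, all three computed sequences satisfy the interleaving hypothesis of Claim 2.3. Privacy follows by composition.

The running time follows from Claim 3.5(c). Here $\log(2+\lambda)$ is polynomially bounded, because $u_k\ge\min(1,1/\|X\|)$ and *Release*$_{\tau_1}$ adds noise of size at most $6h\tau_1$ to an average of its inputs.

Now let $D$ be regular. By Claim 3.5(b), the values in Step 1 are within $\log M+\tau_1/2\le4h\tau_1$ of $-\log s$. Hence $M^{-5}s\le\widetilde s\le M^5s$, and
$$\frac{\sqrt n}{2M^{13}s}\le\lambda\le\lambda_0.$$
The values in Step 2 are then within $37hM^4+1\le4h\tau_2$ of $V_0$ and $V_\lambda$ respectively. So $\widetilde V_0$ and $\widetilde V_\lambda$ each have error at most $100hM^4$, and $|\widetilde\theta-\widehat\theta|\le200hM^4/\lambda$. ∎

## 4 Accuracy and limiting distribution of the private odds ratio

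We now take the logistic loss and i.i.d. records. Let $\Sigma=\mathbb E[xx^\top]$ be invertible, and put $\omega_l^2=(\Sigma^{-1})_{ll}$ and $a_i=y_i\Sigma^{-1/2}x_i$. We consider two settings.

**Gaussian covariates.** Here $x\sim\mathcal N(0,\Sigma)$ and $\mathbb P(y=1\mid x)=1/(1+e^{-x\cdot\beta^*})$, and the signal strength $\gamma^2=\beta^{*\top}\Sigma\beta^*$ is fixed. Let $Z$ be standard normal, with density $\varphi$. Let $U$ be independent of $Z$, with density $2\varphi(t)/(1+e^{-\gamma t})$. Define
$$\kappa^*(\gamma)=\min_{t\in\mathbb R}\mathbb E(Z-tU)_+^2 .$$
Candès and Sur [3] show that when $d/n\to\kappa$, the probability that the MLE exists tends to one if $\kappa<\kappa^*(\gamma)$ and to zero if $\kappa>\kappa^*(\gamma)$. We fix any $\kappa<\kappa^*(\gamma)$ and assume $d\le\kappa n$.

**General covariates.** For a fixed $C_0$ and all unit vectors $u$, assume
$$\mathbb P(|a_i\cdot u|>t)\le2e^{-t^2/C_0^2}\quad(t>0),\qquad \mathbb E(a_i\cdot u)_-\ge1/C_0 ,$$
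where $t_-=\max(-t,0)$. The second condition says that the population is not close to being linearly separable. We assume $d\le\kappa n$, with $\kappa=1/(512\,C_0^2)$. This setting allows an intercept, a binary exposure and a misspecified model.

### 4.1 Distance to the maximum likelihood estimator

We run the algorithm with $B=(\log n)^{2/3}$ and $M=4e^{B+2}=n^{o(1)}$. We assume $\Sigma\succeq(n/R^2)I$, which is mild because $R$ may be exponentially large.

**Theorem 4.1 (Private logistic coefficient).** *In either setting there is an $n_0$, depending only on $(\gamma,\kappa)$ or on $C_0$, such that the following holds. If $n\ge n_0$ and $h\sqrt d\le n/M^2$, then with probability at least $1-n^{-2}$ the MLE exists and GameCoefficient$_{\varepsilon,\delta}$ returns $\widetilde\theta$ with*
$$|\widetilde\theta-\widehat\theta|\le M^{18}\,\frac{h}{n}\,\omega_1=n^{o(1)}\,\frac{\log(1/\delta)}{n\varepsilon}\,\omega_1 .$$

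The proof is in Appendix B. It first shows that the sample remains far from separable after any small fraction of it is removed. A leave-one-out argument then shows that the sample is regular.

**Corollary 4.2 (Privacy is free).** *Fix $c>0$. In either setting, if $\varepsilon\ge n^{-1/2+c}$ and $\log(1/\delta)\le n^{o(1)}$, then $\sqrt n\,(\widetilde\theta-\widehat\theta)/\omega_1\xrightarrow{p}0$.*

Indeed, in this case $h\le n^{1/2-c+o(1)}$, so Theorem 4.1 applies.

Consequently, limit theorems for $\widehat\theta$ transfer to $\widetilde\theta$. For example, suppose the covariates are Gaussian, $d/n\to\kappa\in(0,\kappa^*(\gamma))$ and $\sqrt n\beta_1^*/\omega_1=O(1)$. Zhao et al. [22] show that
$$\sqrt n\,(\widehat\theta-\alpha_*\beta^*_1)/\omega_1\xrightarrow{d}\mathcal N(0,\sigma_*^2),\tag{3}$$
where $\alpha_*$ and $\sigma_*>0$ depend only on $(\kappa,\gamma)$. The same statement holds for $\widetilde\theta$, with the same constants.

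**Corollary 4.3 (Many coefficients).** *Fix $c>0$. In either setting, suppose $\varepsilon/\sqrt m\ge n^{-1/2+c}$ and $\log(1/\delta)\le n^{o(1)}$. Then any $m$ prespecified coefficients can be released by a polynomial-time $(\varepsilon,\delta)$-DP algorithm with $\max_l\sqrt n\,|\widetilde\beta_l-\widehat\beta_l|/\omega_l\xrightarrow{p}0$.*

*Proof.* Run the algorithm for each coefficient with parameters $\varepsilon/\sqrt{8m\log(2/\delta)}$ and $\delta/(2m)$. Advanced composition [9, Theorem 3.20] gives privacy. Again $h\le n^{1/2-c+o(1)}$, and we apply Theorem 4.1 with a union bound over $m\le n$ coefficients. ∎

### 4.2 Privacy stops being free only when the MLE disappears or the budget falls to about $n^{-1/2}$

In the Gaussian setting, the threshold on $d/n$ in Corollary 4.2 cannot be raised, since beyond $\kappa^*$ there is no MLE to reproduce. The exponent in the condition on $\varepsilon$ cannot be improved either, even with unlimited time.

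**Claim 4.4.** *Take Gaussian covariates with $\Sigma=I$ and $\beta^*_1=0$, and set $\widehat\theta=0$ when the MLE does not exist. An $(\varepsilon,\delta)$-DP algorithm with output in $\{\pm1\}$ returns the sign of $\widehat\theta$ with probability at most $\frac12+\frac12\sqrt n\,(\varepsilon+\delta)$.*

*Proof.* Let $\pi(D)$ be the probability that the output is $+1$. By privacy, changing one record changes $\pi$ by at most $\varepsilon+\delta$. The Efron–Stein inequality therefore gives $\operatorname{Var}\pi\le n(\varepsilon+\delta)^2/4$.

Let $S=\operatorname{sign}\widehat\theta$. Negating the first column of $X$ preserves the law of the data and negates $S$, so $S$ is symmetric. The probability of success is
$$\mathbb P(S=-1)+\mathbb E[\pi S]\le\tfrac12+\sqrt{\operatorname{Var}\pi}.\qquad∎$$

By (3), an estimate within $o_p(n^{-1/2})$ of $\widehat\theta$ has the correct sign with probability tending to one. No private estimate can do this when $\varepsilon+\delta\le1/(2\sqrt n)$.

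## A Releasing an interleaved sequence

Let $\varepsilon_0=\varepsilon/6$ and $\delta_0=\delta/6$. A *truncated Laplace* variable $\xi$ has density proportional to $e^{-\varepsilon_0|t|}$ on
$$|t|\le\varepsilon_0^{-1}\log\Big(1+\frac{e^{\varepsilon_0}-1}{2\delta_0}\Big).$$
In particular $|\xi|\le h$. If $|F-F'|\le\Delta$, then $F+\Delta\xi$ and $F'+\Delta\xi$ satisfy the inequalities of $(\varepsilon_0,\delta_0)$-DP [13].

*Proof of Claim 2.3.* Put $g_k=f_k-k\tau$, so that $g_{k+1}(D')\le g_k(D)$ whenever $D\sim D'$. Taking $D'=D$ shows that $g_k$ is nonincreasing in $k$. Define
$$J(D)=\max\{0\le j\le4h:\ g_{-j}(D)-g_j(D)\le16h\tau\},\qquad F(D)=\frac1{4h-1}\sum_{|k|<2h}g_k(D).$$
The algorithm draws independent truncated Laplace variables $\xi,\xi'$. It returns $F(D)+6\tau\xi'$ if $J(D)+\xi\ge3h$, and fails otherwise.

*Privacy.* Fix $D\sim D'$. For $j\ge1$,
$$g_{-j+1}(D')-g_{j-1}(D')\le g_{-j}(D)-g_j(D).$$
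By symmetry, $|J(D)-J(D')|\le1$. If both values of $J$ are below $2h$, both runs always fail. Otherwise, say $J(D)\ge2h$. Summing $g_{k+1}(D)\le g_k(D')\le g_{k-1}(D)$ over $|k|<2h$ gives
$$|F(D)-F(D')|\le\frac{g_{-2h}(D)-g_{2h}(D)}{4h-1}\le\frac{16h\tau}{3h}\le6\tau .$$
So the pair $(J+\xi,\ F+6\tau\xi')$ satisfies the $(2\varepsilon_0,2\delta_0)$-DP inequalities for $D,D'$. The output is a function of this pair.

*Accuracy.* Suppose $|f_k(D)-V|\le4h\tau$ for all $k$. Then $g_{-4h}-g_{4h}\le16h\tau$, so $J(D)=4h$ and the test passes. Also, $F(D)$ equals the average of $f_k(D)$ over $|k|<2h$. The error is therefore at most $4h\tau+6h\tau$. ∎

## B Regularity of random datasets

In this appendix, $c$ and $C$ denote positive constants that depend only on $(\gamma,\kappa)$ or on $C_0$, and $n$ is sufficiently large. In both settings the $a_i$ are sub-Gaussian with $\mathbb E[a_ia_i^\top]=I$, and $d\le n$.

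### B.1 The sample is far from separable

**Lemma B.1.** *In either setting there is a constant $c_0\in(0,1/2]$ such that, with $N=\lceil(1-c_0)n\rceil$,*
$$\mathbb P\Big(\min_{\|u\|=1}\sum_{i\le N}(a_i\cdot u)_-<c_0n\Big)\le e^{-c_0n}.$$

*Proof.* It suffices to find $\kappa'>\kappa$ and $c>0$ such that, for all large $N$ with $d\le\kappa'N$, the minimum is at least $cN$ with probability at least $1-e^{-cN}$. Any sufficiently small $c_0$ then works.

*General covariates.* Take $\kappa'=2\kappa=(16C_0)^{-2}$ and $\chi(t)=\min(t_-,2C_0)$. Since $\mathbb E(a_i\cdot u)^2=1$, truncation lowers the mean by at most $1/(2C_0)$. Thus $\mathbb E\chi(a_i\cdot u)\ge1/(2C_0)$. Symmetrization and contraction give
$$\mathbb E\sup_{\|u\|=1}\Big(\mathbb E\chi(a_1\cdot u)-\frac1N\sum_{i\le N}\chi(a_i\cdot u)\Big)\le2\sqrt{d/N}\le\frac1{8C_0}.$$
By McDiarmid's inequality, the supremum is at most $1/(4C_0)$ with probability at least $1-e^{-cN}$, as required.

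*Gaussian covariates.* Take $\kappa'\in(\kappa,\kappa^*(\gamma))$, and note that $\kappa^*\le1/2$. After a rotation, $a_i=(U_i,G_i)$, where $U_i$ is distributed as $U$ and $G_i\sim\mathcal N(0,I_{d-1})$ is independent of it. Adding a Gaussian column can only lower the minimum, so we may assume $d\ge2$.

Write $u=(\alpha,b)$, with $\rho=\|b\|\le1$ and $\alpha=\pm\sqrt{1-\rho^2}$. Let $\mathbf U=(U_i)_{i\le N}$, and let $G$ have rows $G_i$. Then
$$\sum_{i\le N}(a_i\cdot u)_-=\max_{z\in[0,1]^N}\big(-z^\top Gb-\alpha\,z\cdot\mathbf U\big).$$

We use Gordon's inequality [17] in the following form [20]. If $b$ and $z$ range over compact sets, $\phi$ is continuous, and $G,\mathbf Z,g$ have independent standard normal entries, then
$$\mathbb P\Big(\min_b\max_z\ z^\top Gb+\phi(b,z)<t\Big)\le2\,\mathbb P\Big(\min_b\max_z\ \|b\|\,\mathbf Z\cdot z+\|z\|\,g\cdot b+\phi(b,z)\le t\Big).$$
Apply it to $-G$, conditionally on $\mathbf U$, once for each sign of $\alpha$. The objective on the right is at least $z\cdot(\rho\mathbf Z-\alpha\mathbf U)-\rho\|g\|\|z\|$. For a constant $\Lambda$, let $Y=\min\{(\rho\mathbf Z-\alpha\mathbf U)_+,\Lambda\}$ coordinatewise. The choice $z=Y/\Lambda$ makes the objective at least
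$$\|Y\|\,(\|Y\|-\rho\|g\|)/\Lambda.\tag{4}$$

Consider the continuous function $(\mathbb E(\rho Z-\alpha U)_+^2)^{1/2}-\rho\sqrt{\kappa'}$ on the half circle $\alpha^2+\rho^2=1$, $\rho\ge0$. It is positive for $\rho>0$ by the definition of $\kappa^*$, and at $\rho=0$ because $U$ has full support. By Dini's theorem there are constants $\Lambda$ and $c_1>0$ such that $(\mathbb EY_1^2)^{1/2}-\rho\sqrt{\kappa'}\ge4c_1$ on the whole half circle.

Note that $|U|$ and $|Z|$ have the same law. By Gaussian concentration and Hoeffding's inequality, with probability at least $1-Ce^{-cN}$:

- $\|g\|\le(\sqrt{\kappa'}+c_1)\sqrt N$ and $\|\mathbf Z\|,\|\mathbf U\|\le2\sqrt N$;
- $\|Y\|/\sqrt N-\rho\sqrt{\kappa'}\ge3c_1$ at every point of a fixed $(c_1/4)$-net of the half circle.

On this event the last expression is $4$-Lipschitz in $(\alpha,\rho)$, so it is at least $2c_1$ everywhere. Hence (4) is at least $2c_1^2N/\Lambda$ for all $b$. ∎

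### B.2 Leaving one record out

**Lemma B.2.** *In either setting, with probability at least $1-n^{-2}$ the MLE exists and, for all $i\ne j$:*

*(a) $cn\Sigma\preceq X^\top X\preceq Cn\Sigma$ and $\|\Sigma^{1/2}\widehat\beta\|\le C$;*

*(b) $\Pi_{ii}\le1-c$ and $|\Pi_{ij}|\le C\sqrt d\,(\log n)/n$;*

*(c) $|x_i\cdot\widehat\beta|\le C\sqrt{\log n}$;*

*(d) $|x_i^\top H^{-1}e_1|\le C\omega_1(\log n)/n$.*

*Proof.* We work in whitened coordinates. Let $A$ have rows $a_i$. Let $L_0(\beta)=\sum_j\psi(a_j\cdot\beta)$, and for $i\ge1$ let $L_i$ be the same sum without the $i$-th term.

*Step 1: strong convexity.* With probability at least $1-2e^{-n}$ we have $\|A\|\le C\sqrt n$ [21, Theorem 5.39], and hence $\|a_j\|\le C\sqrt n$ for all $j$.

Choose a constant $\eta\in(0,c_0]$ so small that at most $e^{c_0n/2}$ sets $I\subseteq[n]$ have $|I|\ge(1-\eta)n$. By Lemma B.1 and a union bound, with probability at least $1-e^{-c_0n/2}$, all such sets and all unit vectors $u$ satisfy
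$$\sum_{j\in I}(a_j\cdot u)_-\ge c_0n,\qquad\text{and therefore}\qquad\sum_{j\in I}(a_j\cdot u)^2\ge c_0^2n.\tag{5}$$

Since $\psi(t)\ge t_-$, we get $L_i(\beta)\ge c_0n\|\beta\|$ for $0\le i\le n$, while $L_i(0)\le n$. So each $L_i$ has a minimizer $\beta^{(i)}$ of norm at most $1/c_0$.

If $\|\beta\|\le2/c_0$, then $\|A\beta\|^2\le Cn$. All but $\eta n/2$ indices $j$ then have $|a_j\cdot\beta|\le C$, and so $\psi''(a_j\cdot\beta)\ge c$. By (5),
$$\nabla^2L_i(\beta)\succeq cnI\qquad\text{for }\|\beta\|\le2/c_0,\ \ 0\le i\le n.\tag{6}$$
The minimizers are thus unique, and $\beta^{(0)}=\Sigma^{1/2}\widehat\beta$. This proves (a).

*Step 2: independence.* For $i\ge1$ put $H_i=\nabla^2L_i(\beta^{(i)})$ and $S_i=\sum_{j\ne i}a_ja_j^\top$. Let $e=\Sigma^{-1/2}e_1/\omega_1$, which is a unit vector. Consider the vectors
$$\beta^{(i)},\qquad H_i^{-1}e,\qquad H_i^{-1}a_j\ \text{ and }\ S_i^{-1}a_j\ \ (j\ne i),\qquad e_1,\dots,e_d,$$
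each set to zero if it is not well defined. They are independent of $a_i$. So with probability at least $1-n^{-3}$, for every $i$ and every vector $z$ in its list,
$$|a_i\cdot z|\le C\sqrt{\log n}\,\|z\|.\tag{7}$$
In particular $\|a_i\|\le C\sqrt{d\log n}$. From now on we work on the intersection of all these events.

*Step 3: the hat matrix.* By (5), $S_i\succeq cnI$. The Sherman–Morrison formula and (7) give
$$1-\Pi_{ii}=\frac1{1+a_i^\top S_i^{-1}a_i}\ge c,\qquad|\Pi_{ij}|\le|a_i^\top S_i^{-1}a_j|\le\frac{C\sqrt{\log n}\,\|a_j\|}{n}.$$
This proves (b).

*Step 4: a Newton step.* Fix $i\ge1$. We have $\nabla L_i(\beta^{(0)})=\zeta a_i$, where $\zeta=-\psi'(a_i\cdot\beta^{(0)})\in[0,1]$. Let $\Delta=\zeta H_i^{-1}a_i$. By (6) and (7),
$$\|\Delta\|\le C/\sqrt n,\qquad|a_j\cdot\Delta|\le C\sqrt{(\log n)/n}\quad(j\ne i).$$
Since $|\psi'''|\le1$, Taylor's theorem gives
$$\nabla L_i(\beta^{(i)}+\Delta)=\zeta a_i+\sum_{j\ne i}t_ja_j,\qquad|t_j|\le(a_j\cdot\Delta)^2 .$$
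The last sum has norm at most $\|A\|\,\|t\|\le C\log n$. Both $\beta^{(0)}$ and $\beta^{(i)}+\Delta$ lie in the ball of (6). Therefore $\|\beta^{(0)}-\beta^{(i)}-\Delta\|\le C(\log n)/n$, and
$$|a_i\cdot(\beta^{(0)}-\beta^{(i)})|\le C,\qquad|a_j\cdot(\beta^{(0)}-\beta^{(i)})|\le\frac{C\log n}{\sqrt n}\quad(j\ne i).\tag{8}$$
The first bound, together with (7) for $z=\beta^{(i)}$, proves (c).

*Step 5: influence.* Let $H_i'=\nabla^2L_i(\beta^{(0)})$. The second bound in (8) gives $\|H_i'-H_i\|\le C\sqrt n\log n$. By (6), the two inverses then differ by at most $Cn^{-3/2}\log n$ in norm.

The matrix $\nabla^2L_0(\beta^{(0)})$ equals $H_i'$ plus a nonnegative multiple of $a_ia_i^\top$. By Sherman–Morrison and (7),
$$\big|a_i^\top\nabla^2L_0(\beta^{(0)})^{-1}e\big|\le|a_i^\top (H_i')^{-1}e|\le|a_i^\top H_i^{-1}e|+C\|a_i\|\,n^{-3/2}\log n\le\frac{C\log n}n .$$
The left side equals $|x_i^\top H^{-1}e_1|/\omega_1$, which proves (d). ∎

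### B.3 Proof of Theorem 4.1

Work on the event of Lemma B.2. Part (a) gives $c\,\omega_1/\sqrt n\le s\le C\omega_1/\sqrt n$. Note that $B/\sqrt{\log n}\to\infty$ and $M/\log n\to\infty$. For large $n$:

- (R1) follows from (b) and $h\sqrt d\le n/M^2$.
- (R2) follows from (c).
- (R3) follows from (d) and the lower bound on $s$.
- (R4) follows from (a), which bounds its left side by $C/\sqrt{\lambda_{\min}(\Sigma)}\le CR/\sqrt n$.

The dataset is therefore regular. Theorem 3.6 gives $|\widetilde\theta-\widehat\theta|\le CM^{17}h\,\omega_1/n\le M^{18}h\,\omega_1/n$. ∎

## C Missing proofs

### C.1 Claim 3.3

(a) Suppose $r_j$ is replaced by $r_j'$, and fix $z\ge0$. Put
$$P=\sum_{i,l\ne j}z_iz_l|\langle r_i,r_l\rangle|,\qquad S=\sum_{i\ne j}z_i^2\|r_i\|^2,\qquad T=z_j^2\|r_j'\|^2 .$$
Pseudo-sparsity, applied with $z_j$ set to zero, gives $P\le kS$. For suitable signs,
$$\sum_{i\ne j}z_i|\langle r_i,r_j'\rangle|=\Big\langle\sum_{i\ne j}\pm z_ir_i,\ r_j'\Big\rangle\le\sqrt P\,\|r_j'\|.$$
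The quadratic form of the new tuple is therefore at most
$$(\sqrt P+\sqrt T)^2\le(\sqrt{kS}+\sqrt T)^2\le(k+1)(S+T).$$

(b) Taking $z=(1,\dots,1)$ gives $\sum_{i,j}|\langle r_i,r_j\rangle|\le9h\|r\|^2$. Since $I-\Pi$ is an orthogonal projection that annihilates $X$, (R1) yields
$$\|Xb-r\|^2\ge\sum_{i,j}(I-\Pi)_{ij}\langle r_i,r_j\rangle\ge\frac2M\|r\|^2-\frac{9h\|r\|^2}{9hM}=\frac{\|r\|^2}M .$$
For suitable signs, $\sum_i|\bar r_i|=\langle\sum_i\pm r_i,\mathbf 1\rangle\le\|\sum_i\pm r_i\|\le\sqrt{9h}\,\|r\|$. ∎

### C.2 Claim 3.5

(a) Let $D$ and $D'$ agree outside record $j$. Given a strategy $(b,r,\mu)$ for $D$, replace $r_j$ by $x_j'\cdot b$ and $\mu_j$ by the point mass at $0$. For $D'$, the $j$-th entry of $p$ is now $0$ and the other entries are unchanged. By Claim 3.3(a), this is a strategy for $D'$ whose budget is larger by one. Call it the *transfer* of the original strategy.

Let $\sigma$ be an optimal strategy of the minimizer for $f^\lambda_k(D)$. Its transfer $\sigma'$ to $D'$ has budget $5h+k+1$. Let $\pi'$ be any strategy of the maximizer for $D'$ with budget $5h-k-1$. Its transfer $\pi$ back to $D$ has budget $5h-k$. The payoffs $W_{D'}(\sigma',\pi')$ and $W_D(\sigma,\pi)$ differ only in the $j$-th term of the sum. So (1) gives
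$$W_{D'}(\sigma',\pi')\le W_D(\sigma,\pi)+4M\le f_k^\lambda(D)+4M .$$
This proves the first inequality. For the second, the same change of $r_j$ leaves $\bar b_1$ unchanged and does not increase $\|Xb-r\|$.

(b) Define the *honest* strategy of the maximizer by $v=v^\circ\mathbf 1$ and $r'=0$, with $\nu_i$ the mean-preserving rounding of $q_i^\circ$ to adjacent grid points. Define the honest strategy of the minimizer in the same way from $b^\circ$ and $p^\circ$. By Claim 3.1 these are valid strategies of every budget. The grid spacing is at most $M/n$. So by (1), rounding changes the payoff against any opponent by at most $n\cdot M(M/n)^2\le M^3$.

Let $(b,r,\mu)$ be any strategy of the minimizer with budget at most $9h$. Put
$$\Delta=p-p^\circ\mathbf 1=X(b-b^\circ\mathbf 1)-r,\qquad g_i=\partial_p\Psi_i(p_i^\circ,q_i^\circ).$$
The moment conditions give $\int(t-p_i^\circ)\,d\mu_i=\bar\Delta_i$ and $\int(t-p_i^\circ)^2d\mu_i\ge\|\Delta_i\|^2$. By the strong convexity in (1),
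$$\int\Psi_i(t,q_i^\circ)\,d\mu_i(t)\ge\Psi_i(p_i^\circ,q_i^\circ)+g_i\bar\Delta_i+\frac{\|\Delta_i\|^2}{4M}.$$
By (2),
$$\sum_ig_i\bar\Delta_i=-\lambda(\bar b_1-b_1^\circ)-\sum_ig_i\bar r_i .$$
Since $|g_i|\le2M$, Claim 3.3(b) applied to $b-b^\circ\mathbf 1$ bounds the last sum in absolute value by $2M\sqrt{9hM}\,\|\Delta\|$. The payoff against the honest maximizer is therefore at least
$$V_\lambda-2M\sqrt{9hM}\,\|\Delta\|+\frac{\|\Delta\|^2}{4M}-M^3\ \ge\ V_\lambda-36hM^4-M^3 .$$
Hence $f_k^\lambda\ge V_\lambda-37hM^4$.

For the upper bound, let the minimizer be honest. Apply the same calculation to $-W$, using the strongly convex functions $-\Psi_i(p_i^\circ,\cdot)$ and the second identity in (2). It shows that every strategy of the maximizer obtains at most $V_\lambda+37hM^4$.

We turn to $u_k$. The vector $b=(X^\top X)^{-1}e_1/s$ has $\|Xb\|=1$ and $b_1=s$, and $\|b\|\le R$ by (R4). So $u_k\ge s$. Conversely, for any feasible $(b,r)$, Cauchy–Schwarz and Claim 3.3(b) give
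$$\bar b_1\le s\,\|X\bar b\|\le s\,\|Xb\|\le s\,(1+\|r\|)\le(1+\sqrt M)\,s\le Ms ,$$
where the last step uses $M\ge3$.

(c) Represent a strategy by the Gram matrix of $(\mathbf 1,b,r)$, the weights of the measures $\mu_i$, and a symmetric matrix $P$. A tuple $r$ is $k$-pseudo-sparse exactly when some such $P$ satisfies
$$P_{ij}\ge|\langle r_i,r_j\rangle|\ \text{ for all }i,j,\qquad P\preceq k\operatorname{diag}(\|r_1\|^2,\dots,\|r_n\|^2).$$
All constraints are then linear or semidefinite, and the payoff is affine in each player's variables. The feasible sets are bounded, because $\|b\|\le R$, $\|p_i\|\le w$ and $\sum_{i,j}P_{ij}\le k\|r\|^2$.

Each set also has an explicit strictly feasible point. Take each $\mu_i$ uniform on the grid, so that it has mean $0$ and second moment at least $w^2/3$. Take $\mathbf 1$ and all entries of $b$ and $r$ mutually orthogonal, with
$$\|r_i\|=\frac w4,\qquad \|b_l\|=\frac{\min(1,w)}{4d\,(1+\|X\|)},\qquad P_{ij}=\frac{w^2}{16}\Big(1\{i=j\}+\frac1{2n}\Big).$$
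All budgets are at least $h\ge2$, so every inequality is strict. Within the affine space defined by the equality constraints, each set thus contains a known ball and lies in a known ball. The logarithms of both radii are polynomially bounded.

The ellipsoid method [14, Chapter 4] therefore evaluates the inner maximum to any accuracy in polynomial time. That maximum is a convex function of the minimizer's variables, so a second application computes $f_k^\lambda$.

The program for $u_k$ is a single semidefinite program of the same kind. The point above with $w=1/\sqrt n$ is strictly feasible for it. Taking $r=0$ and $b$ a multiple of $e_1\mathbf 1$ shows that $u_k\ge\min(1,1/\|X\|)$. So $\log u_k$ can also be computed to the stated accuracy. ∎
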